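\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Sep}{\mathbb{S}}
\newcommand{\gG}{\mathfrak{G}}
\newcommand{\ns}{\mathit{ns}}
\newcommand{\co}{\mathit{co}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Let Bob go first: a short proof that entanglement cannot open a covert
channel in a finite classical system}
\author{Claude}
\date{Autonomous unpublished manuscript}
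\maketitle

\begin{abstract}
Why can entanglement not open a covert channel through a system that is
classically secure? A theorem of Mestel says that a finite classical interactive
channel of zero capacity still has zero capacity when its users share
entanglement or non-signalling correlations. We give a short, self-contained
proof: once the receiver's transcript is fixed, the sender's half of the
strategy is an ordinary classical strategy. Of the vulnerability measure we
assume only that a more biased bit is strictly more vulnerable. The same
observation shows that these resources never increase standard min-entropy
capacity, and that Mestel's quantum advantage and undecidability theorems fail
for one of the measures they cover. For Shannon entropy we recover the
undecidability theorem, with its original constants, by a short reduction from
$\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

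\section{Introduction}

Imagine that you have verified a shared system: whatever Alice does with it, and
however Bob probes it, Bob learns nothing about her secret. You are then told
that their devices may have been entangled beforehand. Must the verification be
done again?

Mestel~\cite{mestel22} posed this question for classical systems with finitely
many rounds and messages, and answered it in the negative. His Theorem~13 says
that zero classical capacity implies zero non-signalling capacity, and his
Corollary~14 draws the same conclusion for entanglement: there are no `purely
quantum' covert channels. The argument forms the free vector spaces on the
players' deterministic strategies, represents a joint strategy in their tensor
product, and proves a lemma about a partial trace on that product.

We show that this construction can be replaced by the identity
\[
\text{joint}=\text{marginal}\times\text{conditional}.
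\]
To compute the probability of one transcript for Bob, treat that transcript as
a constant and apply the identity with Bob's actions first. The marginals do
not involve the secret. The conditionals involve only the secret and Alice's own
history, so they form a classical strategy for her. But in a classically secure
system, Alice's choice of classical strategy does not affect the probability of
any transcript for Bob.

We take this zero-capacity theorem as the main theorem of~\cite{mestel22}, and
prove it in full. That paper has two other headline results stated for all
healthy vulnerability measures, on quantum advantage and on undecidability. As
we shall see, both are false in that generality.

\subsection*{Overview}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:pure} contains
the whole proof of the main theorem (Theorem~\ref{thm:main}), and relies on no
outside result. Section~\ref{sec:comp} is not needed for that proof. There we
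compute the assisted capacity exactly for two leakage measures
(Theorem~\ref{thm:exact}), which gives the counterexample just mentioned, and
we prove undecidability for Shannon entropy (Theorem~\ref{thm:shannon}). Only
this last result uses $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mipre}, which we cite
as~\cite{mestel22} does and do not reprove. Section~\ref{sec:conc} concludes.

\subsection*{Related work}

The model and the statement of the main theorem are Mestel's, and his is the
only earlier proof we know of. The idea of conditioning on one party's outcomes
is old. In quantum theory it is Schr\"odinger's steering~\cite{schrodinger},
and it is equally standard for non-signalling systems~\cite{barrett}. Our
contribution is to apply it to an interactive channel, one complete transcript
at a time.

For one-way channels the closest work is that of Cubitt, Leung, Matthews and
Winter~\cite{clmw}. They show that the cost of simulating a channel $P$ with
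non-signalling assistance is governed by $\sum_y\max_xP(y|x)$, a quantity which
such assistance cannot increase (see also~\cite{frenkel}). The min-entropy part
of Theorem~\ref{thm:exact} is an interactive counterpart of this fact. Dhingra
and Kulkarni~\cite{dhingra} give a data-processing inequality for non-signalling
codes over one-way channels.

Multi-round non-signalling correlations are studied by Gallego et
al.~\cite{gallego}. Yao and Jafar~\cite{yao} use them to determine the assisted
capacity of a memoryless channel with causal state information. They factor a
strategy in temporal order, with the sender first, whereas our proof depends on
taking the opposite order.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical information flow}

We use the model of~\cite{mestel22}. Sets of messages and secrets are finite and
non-empty, $\D(S)$ is the set of probability distributions on $S$, and
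logarithms are to base 2. In round $i$, Alice and Bob send $a_i\in\A$ and
$b_i\in\B$ to the system, which replies to them with $x_i\in\XX$ and
$y_i\in\YY$ respectively. Their \emph{views} of an execution are
\begin{align*}
u&=((a_1,x_1),\ldots,(a_n,x_n)),\\
v&=((b_1,y_1),\ldots,(b_n,y_n)).
\end{align*}
We write $u_i$ and $v_i$ for the prefixes of length $i$.

\begin{definition}
An \emph{$n$-round interactive channel} $\C$ specifies, for each $i\le n$ and
each choice of arguments, a distribution
\[
f_i(u_{i-1},v_{i-1},a_i,b_i)\in\D(\XX\times\YY).
\]
A \emph{classical strategy} $\sigma$ for Alice specifies a distribution
$\sigma_i(u_{i-1})\in\D(\A)$ for each $i\le n$ and each $u_{i-1}$. A classical
strategy $\tau$ for Bob likewise specifies $\tau_i(v_{i-1})\in\D(\B)$.
\end{definition}

The three participants contribute the following factors to the probability of
an execution:
\begin{gather*}
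F(u,v)=\prod_{i=1}^nf_i(u_{i-1},v_{i-1},a_i,b_i)(x_i,y_i),\\
\sigma[u]=\prod_{i=1}^n\sigma_i(u_{i-1})(a_i),\qquad
\tau[v]=\prod_{i=1}^n\tau_i(v_{i-1})(b_i).
\end{gather*}
Bob therefore sees $v$ with probability
\begin{equation}\label{eq:classical}
P_{\sigma,\tau}(v)=\sum_u\sigma[u]\,\tau[v]\,F(u,v).
\end{equation}

A \emph{vulnerability measure} $\V$ assigns a real number to each distribution
on a finite set. The \emph{leakage} of a secret $K$ through an observation $O$
is
\[
I_\V(K;O)=\E_{o\sim O}\V(K|O=o)-\V(K).
\]

\begin{definition}
The \emph{classical capacity} $\LL_\V(\C)$ is the supremum of $I_\V(K;O)$, where
$O$ is Bob's view. The supremum is over all secrets $K$, all assignments of a
classical strategy for Alice to each value of $K$, and all classical strategies
for Bob.
\end{definition}

We call $\V$ \emph{healthy} if it meets the three conditions imposed
in~\cite{mestel22}. In them, the capacity of a stochastic matrix is the supremum
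of $I_\V$ over input distributions.
\begin{enumerate}[({H}1)]
\item For a Markov chain $X\to Y\to Z$, the leakage $I_\V(X;Z)$ is at most the
capacity of each of the two links.
\item If $|\rho-\frac12|<|\rho'-\frac12|$ then
$\V(\Ber(\rho))<\V(\Ber(\rho'))$.
\item A binary symmetric channel with error probability $p$ has capacity at most
$\V(\Ber(1-p))-\V(\Ber(\frac12))$.
\end{enumerate}
The main theorem will need only (H2).

\subsection{Non-signalling correlations and entanglement}

When the players share a resource and the secret is $k\in\KK$, the product
$\sigma[u]\tau[v]$ is replaced by a joint weight $w_k(u,v)$. Bob then sees $v$
with probability
\begin{equation}\label{eq:joint}
P_k(v)=\sum_uw_k(u,v)\,F(u,v).
\end{equation}
The weights we consider come from Definitions 11, 5 and 19 of~\cite{mestel22}.

\begin{definition}\label{def:ns}
A \emph{non-signalling strategy} specifies distributions
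$g_i(k,u_{i-1},v_{i-1})\in\D(\A\times\B)$ such that
\begin{enumerate}[(i)]
\item the marginal on $\B$ depends only on $v_{i-1}$, and
\item the marginal on $\A$ depends only on $k$ and $u_{i-1}$.
\end{enumerate}
Its weight is $w_k(u,v)=\prod_ig_i(k,u_{i-1},v_{i-1})(a_i,b_i)$.
\end{definition}

A \emph{measurement} on a Hilbert space is a finite family $\{E_j\}$ of mutually
orthogonal projections summing to the identity. In particular
$\sum_j\|E_j\xi\|^2=\|\xi\|^2$ for every vector $\xi$.

\begin{definition}\label{def:quantum}
A \emph{commuting operator strategy} consists of a unit vector $\psi$ in a
Hilbert space $\HH$, and measurements $\{A^{k,u_{i-1}}_a\}_{a\in\A}$ and
$\{B^{v_{i-1}}_b\}_{b\in\B}$ for all secrets and histories, with each of Alice's
operators commuting with each of Bob's. Put $A^k_{u_0}=B_{v_0}=I$ and
\[
A^k_{u_i}=A^{k,u_{i-1}}_{a_i}A^k_{u_{i-1}},\qquad
B_{v_i}=B^{v_{i-1}}_{b_i}B_{v_{i-1}}.
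\]
The weight of the strategy is $w_k(u,v)=\|A^k_uB_v\psi\|^2$. It is an
\emph{entangled strategy} if $\HH=\HH_\A\otimes\HH_\B$ is finite-dimensional and
each player acts on their own factor.
\end{definition}

This weight is the Born rule for successive measurements.\footnote{The formula
displayed in~\cite{mestel22} is $\langle\psi,A^k_uB_v\psi\rangle$. It agrees with
the Born rule when $A^k_uB_v$ is a projection, but otherwise need not be a
probability.} Taking the supremum of leakage over secrets and over
non-signalling, commuting operator or entangled strategies defines
$\LL^\ns_\V(\C)$, $\LL^\co_\V(\C)$ and $\LL^*_\V(\C)$ respectively.

\section{Purely quantum channels}\label{sec:pure}

We begin by spelling out what zero classical capacity means.

\begin{lemma}\label{lem:zero}
If $\V$ satisfies (H2) and $\LL_\V(\C)=0$, then
$P_{\sigma,\tau}=P_{\sigma',\tau}$ for all classical strategies
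$\sigma,\sigma',\tau$.
\end{lemma}
\begin{proof}
Let a uniform secret bit choose between $\sigma$ and $\sigma'$, and let Bob play
$\tau$. By (H2), every posterior is at least as vulnerable as the prior. A view
$v$ with $P_{\sigma,\tau}(v)\ne P_{\sigma',\tau}(v)$ would occur with positive
probability and give a biased posterior, which is strictly more vulnerable. The
leakage would then be positive.
\end{proof}

The next lemma holds for every channel. Note the order of the quantifiers:
Alice's classical strategy is chosen after $v$.

\begin{lemma}\label{lem:fix}
Given a non-signalling or commuting operator strategy, there is a classical
strategy $\tau$ for Bob with the following property. For every $k$ and $v$ there
is a classical strategy $\sigma$ for Alice such that
\[
P_k(v)=P_{\sigma,\tau}(v).
\]
\end{lemma}
\begin{proof}
By (\ref{eq:classical}) and (\ref{eq:joint}), it suffices to arrange that
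\begin{equation}\label{eq:factor}
w_k(u,v)=\sigma[u]\,\tau[v]\qquad\text{for all }u.
\end{equation}
Below, where a denominator vanishes so do its numerators, and we choose the
distribution arbitrarily. The equation obtained by clearing the denominator
then still holds.

\emph{Non-signalling strategies.} Let $\tau_i(v_{i-1})$ be the marginal in
Definition~\ref{def:ns}(i). Fix $k$ and $v$, and set
\[
\sigma_i(u_{i-1})(a)=
\frac{g_i(k,u_{i-1},v_{i-1})(a,b_i)}{\tau_i(v_{i-1})(b_i)}.
\]
This sums to 1 over $a$. Since $k$ and $v$ are constants, it defines a classical
strategy. Multiplying over $i$ gives (\ref{eq:factor}).

\emph{Commuting operator strategies.} Set
\[
\tau_i(v_{i-1})(b)=
\frac{\|B^{v_{i-1}}_bB_{v_{i-1}}\psi\|^2}{\|B_{v_{i-1}}\psi\|^2}.
\]
Fix $k$ and $v$, let $\phi=B_v\psi$, and set
\[
\sigma_i(u_{i-1})(a)=
\frac{\|A^{k,u_{i-1}}_aA^k_{u_{i-1}}\phi\|^2}{\|A^k_{u_{i-1}}\phi\|^2}.
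\]
These are distributions because the operators form measurements. Both products
telescope, giving $\|\phi\|^2=\tau[v]$ and
$\|A^k_u\phi\|^2=\sigma[u]\,\|\phi\|^2$. This is (\ref{eq:factor}).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\C$ be an $n$-round interactive channel and let $\V$ satisfy (H2). If
$\LL_\V(\C)=0$, then Bob's view is independent of the secret under every
non-signalling or commuting operator strategy. In particular
\[
\LL^\ns_\V(\C)=\LL^\co_\V(\C)=\LL^*_\V(\C)=0.
\]
\end{theorem}
\begin{proof}
Take secrets $k,k'$ and a view $v$. Lemma~\ref{lem:fix} supplies $\tau$, $\sigma$
and $\sigma'$ for which
\[
P_k(v)=P_{\sigma,\tau}(v)=P_{\sigma',\tau}(v)=P_{k'}(v),
\]
the middle equality being Lemma~\ref{lem:zero}. Every posterior therefore equals
the prior, and the leakage is zero.
\end{proof}

This proves Theorem~13 and Corollary~14 of~\cite{mestel22}. We add three
remarks.

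First, it may look as though $\sigma$ reads Bob's messages, even his future ones.
It does not: $v$ is a fixed string written into its description. The strategy
reproduces the probability of that one view and need not reproduce any other.
This suffices because Lemma~\ref{lem:zero} holds for every strategy at every
view.

Second, the entangled case does need its own argument. In~\cite{mestel22} it is
deduced from the non-signalling case, but Definition~\ref{def:ns} does not
include all entangled strategies. Suppose the players share a random bit $r$,
Alice sends $r$ in round 1, and Bob sends 0 in round 1 and $r$ in round 2. Given
the joint history, Bob's second message is then determined by $a_1$, contrary
to~(i).

Third, the proof also covers the time-ordered non-signalling boxes
of~\cite{gallego}, a class which does include entangled strategies. Here
$w_k(u,v)$ is a distribution on the $a$'s and $b$'s given $k$, the $x$'s and the
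$y$'s. For $0\le i,j\le n$, its marginal $w_k(u_i,v_j)$ on
$a_1,\ldots,a_i,b_1,\ldots,b_j$ must not depend on $x_l$ for $l\ge i$, on $y_l$
for $l\ge j$, or, if $i=0$, on $k$. The ratios
\[
\frac{w_k(u_0,v_i)}{w_k(u_0,v_{i-1})}
\qquad\text{and}\qquad
\frac{w_k(u_i,v)}{w_k(u_{i-1},v)}
\]
then define $\tau$ (independently of $k$) and $\sigma$, and telescope to
(\ref{eq:factor}) as before.

\section{Computability of entangled capacity}\label{sec:comp}

According to Theorems 10 and 18 of~\cite{mestel22}, for every healthy measure
entanglement increases the capacity of a certain channel, and approximating
entangled capacity is RE-complete. In this section we show that such statements
depend on the measure. In computational problems, channels are given by tables
of rational probabilities.

\subsection{Two measures with no quantum advantage}

Our first example is min-entropy leakage in its standard
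form~\cite{smith}.\footnote{This is the logarithm of the ratio between the
expected posterior and the prior probability of guessing the secret, as used in
Section~VI of~\cite{mestel22}. Substituting $\V=\log\max$ into $I_\V$ would put
the logarithm inside the expectation. Theorem~\ref{thm:exact} makes no claim
about that variant.} For a stochastic matrix with rows $P_k$, its maximum over
priors is $\log\sum_v\max_kP_k(v)$~\cite{braun}.

Our second is the separation distance from the uniform
distribution~\cite{aldous},
\[
\Sep(K)=1-|\KK|\min_{k\in\KK}p_K(k).
\]
The sum in the next lemma is Doeblin's classical ergodicity coefficient.

\begin{lemma}\label{lem:sep}
The $\Sep$-capacity of a stochastic matrix with rows $P_k$ is
$1-\sum_v\min_kP_k(v)$, and $\Sep$ is healthy.
\end{lemma}
\begin{proof}
With $m=\min_kp_K(k)\le1/|\KK|$, we have
\begin{align*}
I_\Sep(K;O)&=|\KK|\Bigl(m-\sum_v\min_kp_K(k)P_k(v)\Bigr)\\
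&\le|\KK|\,m\Bigl(1-\sum_v\min_kP_k(v)\Bigr),
\end{align*}
with equality and $|\KK|m=1$ for the uniform prior. This gives the capacity.
Conditions (H2) and (H3) follow because $\Sep(\Ber(\rho))=|1-2\rho|$.

For (H1), let $Q$ be a second stochastic matrix. The quantity
$\min_k\sum_vP_k(v)Q_v(z)$ is at least $\min_vQ_v(z)$, and also at least
$\sum_v(\min_kP_k(v))Q_v(z)$. Summing each bound over $z$ shows that the capacity
of the composite is at most that of $Q$ and at most that of $P$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\C$ be an $n$-round interactive channel, and let $d$ and $e$ range over the
deterministic classical strategies of Alice and Bob. In each of the classical,
entangled, commuting operator and non-signalling models, the standard
min-entropy capacity of $\C$ is
\[
\log\max_e\sum_v\max_dP_{d,e}(v),
\]
and its $\Sep$-capacity is
\[
1-\min_e\sum_v\min_dP_{d,e}(v).
\]
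In particular both are computable for rational channels.
\end{theorem}
\begin{proof}
The weight $\sigma[\cdot]$ is a convex combination of the weights $d[\cdot]$: as
in Kuhn's theorem~\cite{kuhn}, sample an action independently for each history
in advance. So in each model Lemma~\ref{lem:fix} gives a $\tau$ with
\[
\min_dP_{d,\tau}(v)\le P_k(v)\le\max_dP_{d,\tau}(v)
\qquad\text{for all }k,v.
\]
By (\ref{eq:classical}), each bound is $\tau[v]$ times a number independent of
$\tau$. Since $\tau[\cdot]$ is a convex combination of the $e[\cdot]$, summing
over $v$ shows that the stated values are upper bounds. They are attained, in
every model, when the secret is a uniformly random $d$, Alice plays $d$, and Bob
plays the best $e$.
\end{proof}

Thus Theorems 10 and 18 of~\cite{mestel22} fail for the healthy measure $\Sep$,
and their conclusions fail for standard min-entropy capacity. The latter
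capacity can be found without a semidefinite hierarchy.

The difficulty is visible in the CHSH channel of that paper. It sends the
players uniform bits $x,y$ and collects answers $a,b$. If $a\oplus b=xy$ it
forwards a bit from Alice to Bob, and otherwise it sends him a random bit. Let
the secret be a pair of bits $(y',r)$, let Bob answer 0, and let Alice answer
$xy'$ and submit $r$. Whenever $y=y'$, Bob receives $r$. Each of his views
therefore rules out some secret, so the classical $\Sep$-capacity already has
the largest possible value, 1. The upper bound in Theorem~17 of~\cite{mestel22},
on which Theorem~18 rests, counts only Bob's final bit, whereas he also sees his
question and his answer.

\subsection{Non-computability for Shannon entropy}

In a \emph{non-local game} $\gG$, the players receive a random pair of questions
and win if the questions and their answers satisfy a given predicate. The value
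$\val^*(\gG)$ is the supremum of their winning probability when each answers by
measuring their half of a finite-dimensional bipartite state, with a measurement
determined by their own question.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen~\cite{mipre}]
\label{thm:mipre}
From a Turing machine one can compute a finite game $\gG$, with rational question
probabilities, such that $\val^*(\gG)=1$ if the machine halts on empty input and
$\val^*(\gG)\le\frac12$ otherwise.
\end{theorem}

We keep Mestel's idea of forwarding a bit as the reward for winning (a similar
device appears for multiple access channels in~\cite{leditzky}), but play the
game three times in succession. A crude entropy bound is then enough. Write $h$
for the binary entropy function.

\begin{theorem}\label{thm:shannon}
Let $\V$ be negative Shannon entropy, so that $I_\V$ is mutual information. Given
a rational channel $\C$ with either $\LL^*_\V(\C)\ge1$ or
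$\LL^*_\V(\C)\le1-h(\frac14)\approx0.189$, it is RE-complete to decide whether
the former holds.
\end{theorem}
\begin{proof}
Given $\gG$ from Theorem~\ref{thm:mipre}, define a four-round channel as follows.
Its outputs in rounds 1, 2 and 3 are independent question pairs for $\gG$, each
answered by the inputs of the next round. Alice's last input also carries a bit.
Bob's last output $R$ is this bit if all three games were won, and a fresh
uniform bit otherwise. Unused inputs are ignored, and Alice's last output is
constant.

Suppose $\val^*(\gG)=1$. The players can use three copies of a strategy that wins
with probability $p$, with Alice submitting a uniform secret bit. This leaks at
least $1-h((1-p^3)/2)$, which tends to 1 as $p\to1$.

Suppose instead that $\val^*(\gG)\le\frac12$, and take any secret $K$ and any
entangled strategy. Condition on $K$ and on all messages preceding the $j$th
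question pair. The players then hold a fixed bipartite state, and each one's next
measurement is determined by their own fresh question. They therefore win the
$j$th game with conditional probability at most $\frac12$. If $W$ indicates that
all three games are won, it follows that $\Pr[W=1]\le\frac18$.

Write Bob's view as $(Z,R)$. Replacing $R$ by a constant leaves a channel whose
outputs ignore its inputs, and which so has zero classical capacity. By
Theorem~\ref{thm:main}, $Z$ is independent of $K$. Since $R$ is a fresh uniform
bit when $W=0$,
\begin{align*}
I(K;Z,R)=I(K;R\mid Z)&\le1-H(R\mid K,Z,W)\\
&\le\Pr[W=1]\le\tfrac18<1-h(\tfrac14).
\end{align*}
This proves hardness.

For membership in RE, enumerate the rational priors and the entangled strategies
with algebraic entries, and accept on finding leakage above $\frac12$. These are
dense for each secret set and each pair of dimensions, and mutual information is
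continuous and computable. The search therefore succeeds exactly when
$\LL^*_\V(\C)>\frac12$.
\end{proof}

\section{Conclusions}\label{sec:conc}

In a finite classical interactive channel, each individual probability $P_k(v)$
obtainable with entanglement is also obtainable classically, with a single
strategy for Bob serving for all $k$ and $v$. Entanglement can only change which
of these values are attainable together. Zero capacity and min-entropy capacity
depend only on the range of each probability separately, and so are unaffected.
Shannon capacity depends on how the probabilities fit together, and there
entanglement is enough to make approximation undecidable. It would be
interesting to know exactly which vulnerability measures fall on each side.

\end{document}
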